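\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\gls}{\widehat\beta_{GLS}}
\newcommand{\oY}{\overline Y_o}

\title{A Short Proof of the Asymptotics of Iterated GLS\\ in a Stationary Network--wide Traffic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only some links of a computer network are monitored, the traffic on the others can be predicted from a low--dimensional model for the flow means. Vaughan, Stoev and Michailidis fit such a model by iterated generalized least squares (GLS). They consider stationary Gaussian traffic with positive flow means, full--rank design matrices and correlations tending to zero. They show that each iterate is strongly consistent and that, from the second on, it is asymptotically equivalent to GLS with the true weights. We give a short, self--contained proof of this theorem. It consists of one deterministic bound and one elementary inequality in the manner of Garsia, and uses neither Maruyama's mixing theorem nor Birkhoff's ergodic theorem. Under the same assumptions it gives the conclusions uniformly in the number of iterations, with a remainder of second order. Finally, the decay of the correlations can be relaxed to the condition that the variance of the sample mean tends to zero, which in the Gaussian model is also necessary for the consistency assertion.
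\end{abstract}

\section{Introduction and Preliminaries}

Traffic in a computer network travels along fixed routes. The data on one route form a \emph{flow}, and the load on a \emph{link} is the total of the flows that cross it. Links that share flows carry information about each other, so a few monitored links may be used to predict the rest. Linear prediction of unmeasured network quantities was named \emph{network kriging} by \citet{CKC}.

\citet{VSM}, henceforth VSM, proposed a model for link prediction in which a single parameter $\beta$ determines the flow means and, up to scale, the flow variances. They estimate $\beta$ by iterated GLS, and their main theorem (Theorem~1 there) establishes the strong consistency of the iterates and their equivalence to GLS with the true weights. All references to VSM, and all comparisons below, concern their 2010 preprint.

For independent observations, least squares with estimated weights is a classical subject; see eg \citet{JF}, \citet{CWR} and \citet{JLW}. Network traffic, however, is long--range dependent, and VSM allow the correlations to decay arbitrarily slowly. Elementary strong laws that require a rate of decay, such as that of \citet{Abd}, therefore do not apply. The proof in VSM, the only one known to us, first obtains mixing from a theorem of \citet{Mar} on Gaussian processes. It then infers the strong law, implicitly through the ergodic theorem of \citet{Bir}, and finally carries the almost sure limit from each iterate to the next.

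This work replaces those steps by two short arguments. First, if the error of the sample mean is small, then the algorithm cannot leave a ball around $\beta$. This controls all iterates at once and involves no probability. Second, the sample mean obeys the strong law because a maximum of partial sums has the same expectation as its shifted copy. That device is due to \citet{Gar}. We apply it to long blocks, and as a result no mixing, ergodicity or invariant event has to be considered.

Section~\ref{s:model} sets out the model and states the results. Section~\ref{s:disc} examines the hypothesis on temporal dependence and compares the argument with earlier ones. Complete proofs are collected in the Appendix.

\section{Network Modeling and Estimation}\label{s:model}

We first recall the model and the algorithm from Section~3.3 of VSM. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. Powers, absolute values and inequalities of vectors are taken coordinatewise.

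\subsection{The Traffic Model}

Consider a network with $\mathcal J$ flows. Let $A_o$ consist of the rows of the routing matrix that belong to the observed links. The flow means are $F\beta$, where $F$ is a known $\mathcal J\times p$ matrix and $\beta\in\R^p$ is unknown. With $H:=A_oF$, the observed loads are
\begin{equation}\label{e:model}
 Y_o(t)=H\beta+\sigma A_o\diag(|F\beta|^\gamma)Z(t),\qquad t\in\mathbb Z .
\end{equation}
Here $\sigma>0$, the exponent $\gamma>0$ is known, and $Z$ is a zero mean stationary Gaussian sequence with $\E Z(t+i)Z(t)^\top=\rho(i)I_{\mathcal J}$ and $\rho(0)=1$. As in VSM, we assume that
\begin{equation}\label{e:rank}
 A_o\text{ has full row rank},\qquad H\text{ has full column rank},\qquad F\beta>0 .
\end{equation}

Fix a time $t_0$. For a window of size $m$, and for $b\in\R^p$, put
\[
 \oY:=\frac1m\sum_{i=0}^{m-1}Y_o(t_0-i),\qquad e_m:=\oY-H\beta,\qquad
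 V(b):=A_o\diag(|Fb|^{2\gamma})A_o^\top .
\]
Summing the covariances in \eqref{e:model} gives
\begin{equation}\label{e:var}
 \E e_m=0,\qquad \var(e_m)=\sigma_m^2V(\beta),\qquad
 \sigma_m^2:=\frac{\sigma^2}{m}\Big(1+2\sum_{i=1}^{m-1}(1-i/m)\rho(i)\Big).
\end{equation}
Since $\sigma_m^2\le 2\sigma^2m^{-1}\sum_{i=0}^{m-1}|\rho(i)|$, the assumption $\rho(i)\to0$ of VSM implies that $\sigma_m\to0$.

The ordinary and the weighted least squares fits are given by the matrices
\[
 C_0:=(H^\top H)^{-1}H^\top,\qquad
 C(b):=\big(H^\top V(b)^{-1}H\big)^{-1}H^\top V(b)^{-1},
\]
whenever the inverses exist.

\medskip
\noindent{\bf Algorithm:} \emph{(Iterated GLS)}

\smallskip
{\it (i)} Start from $\hb_1:=C_0\oY$.

\smallskip
{\it (ii)} For $k\ge1$, compute $\hb_{k+1}:=C(\hb_k)\oY$.

\medskip
\noindent The benchmark is $\gls:=C(\beta)\oY$, which uses the unknown true weights. In statements about convergence, an iterate that is not well--defined may be assigned any value.

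\subsection{Asymptotic Theory}

The first result is deterministic. It reduces the behavior of the whole algorithm to the size of $e_m$.

\begin{proposition}\label{p:ball}
Assume \eqref{e:rank}. Then $C_0$ and $C(\beta)$ exist, and there are constants $\eta,K>0$, depending only on $A_o$, $F$, $\beta$ and $\gamma$, with the following property. If $\|e_m\|\le\eta$, then for every $k\ge1$ the iterate $\hb_k$ is well--defined, $F\hb_k>0$, and
\begin{equation}\label{e:bounds}
 \|\hb_k-\beta\|\le K\|e_m\|,\qquad \|\hb_{k+1}-\gls\|\le K^2\|e_m\|^2 .
\end{equation}
\end{proposition}

The second result will show that $e_m\to0$ almost surely. It is a known consequence of the ergodic theorem, but we prove it directly.

\begin{proposition}\label{p:slln}
Let $\xi_1,\xi_2,\dots$ be a strictly stationary sequence in $\R^d$ with $\E\|\xi_1\|^2<\infty$, and let $S_m:=\xi_1+\dots+\xi_m$. If $\E\|S_m\|/m\to0$, then $S_m/m\to0$ almost surely.
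\end{proposition}

Together they give the theorem of VSM, in the following form.

\begin{theorem}\label{t:main}
In the model \eqref{e:model}, assume \eqref{e:rank} and suppose that $\sigma_m\to0$, as is the case when $\rho(i)\to0$. Then:

{\it (i)} Almost surely there is an $m_0$ such that, for all $m\ge m_0$ and all $k\ge1$, the estimate $\hb_k$ is well--defined and $F\hb_k>0$.

{\it (ii)} As $m\to\infty$, we have $\sup_{k\ge1}\|\hb_k-\beta\|\to0$ almost surely.

{\it (iii)} As $m\to\infty$, we have
\[
 \sup_{k\ge2}\|\hb_k-\gls\|=O_P(\sigma_m^2),
\]
and in particular $\hb_k-\gls=o_P(\sigma_m)$ for every $k\ge2$. Also, for every $m$,
\[
 \var(\gls)=\sigma_m^2\Sigma_{GLS}(\beta),\qquad\text{where }\ 
 \Sigma_{GLS}(\beta):=\big(H^\top V(\beta)^{-1}H\big)^{-1}.
\]
\end{theorem}

\noindent Appendix~\ref{a:proofs} contains the proofs of these three statements.

\medskip
\noindent{\bf Remarks:}
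\begin{enumerate}
\item VSM treat each fixed $k$ and obtain the remainder $o_P(\sigma_m)$. The uniformity in $k$ and the order $\sigma_m^2$ require no additional argument here, since both can be read off \eqref{e:bounds}.

\item In practice the iteration is stopped when two successive iterates are close. The final index then depends on the data, and the uniformity in $k$ makes Theorem~\ref{t:main} applicable to the resulting estimate.

\item Apart from \eqref{e:rank} and $\sigma_m\to0$, the proof of Theorem~\ref{t:main} uses only the strict stationarity of $Y_o$ and the moment relations \eqref{e:var}. The theorem therefore holds for non--Gaussian traffic with these properties.
\end{enumerate}

\section{Assumptions and Comparison}\label{s:disc}

In this section, we check that nothing in the original theorem has been lost, and we identify the ingredients taken from earlier work.

\subsection{The Role of Temporal Dependence}

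The statement printed in VSM attaches the hypothesis $\rho(i)\to0$ to part {\it (ii)} alone, but their proof uses it for all three parts. Our hypothesis $\sigma_m\to0$ is strictly weaker, as the case $\rho(i)=(-1)^i$ shows. It cannot be removed from any of the three parts.

\begin{proposition}\label{p:sharp}
Consider the Gaussian model \eqref{e:model} under \eqref{e:rank}.

{\it (i)} If $\sigma_m\not\to0$, then conclusions (i) and (ii) of Theorem~\ref{t:main} both fail, already for $k=1$.

{\it (ii)} There is an instance of the model, with $\rho\equiv1$, in which $\hb_2-\gls$ is not $o_P(\sigma_m)$.
\end{proposition}

\noindent This is verified in Appendix~\ref{a:sharp} and is not needed for Theorem~\ref{t:main}. It shows that Theorem~\ref{t:main} covers every instance of the model in which the three printed assertions of VSM are all true. The formula for $\var(\gls)$ holds without any condition on $\sigma_m$.

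\subsection{Relation to Earlier Proofs}

\noindent$\bullet$ {\it The iteration:} The identity $C(b)H=I$ and its consequence \eqref{e:cancel} below are taken from the proof in VSM. There they are combined with an induction over almost sure limits. Here the iteration is dealt with for a fixed data vector, before any limit is taken. Confining an iteration to a small ball is a standard idea, used for reweighted least squares by \citet{JLW}. That estimated weights have only a second order effect is familiar in the independent case \citep{CWR}.

\smallskip
\noindent$\bullet$ {\it Mixing:} This step is removed outright. Mixing is a property of all functions of the process, whereas the algorithm sees only the sample mean, whose variance is already given by \eqref{e:var}. Even a reader who prefers to quote Birkhoff's theorem has no need of Maruyama's: the almost sure limit of $e_m$ must equal its mean square limit, which is $0$.

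\smallskip
\noindent$\bullet$ {\it The strong law:} Inequality \eqref{e:max} below is the classical maximal ergodic inequality for block averages. We derive it by the argument of \citet{Gar}, in the first--step form explained by \citet{Ste}. Passing to long blocks is a standard step in subadditive ergodic theory \citep{Kin}. Short proofs of the full ergodic theorem, such as those of \citet{KP} and \citet{Fit}, go on to work with invariant functions or events. We can omit that stage, because the right--hand side of \eqref{e:max} itself tends to zero as the blocks grow.

\section{Appendix}

\subsection{Proofs}\label{a:proofs}

\begin{proof}[Proof of Proposition~\ref{p:ball}]
If $P$ is positive definite and $Q$ has full column rank, then $Q^\top PQ$ is positive definite. By \eqref{e:rank}, this applies to $H^\top H$ and, when $Fb>0$, to $V(b)$ and then to $H^\top V(b)^{-1}H$. So $C_0$ exists, and $C(\cdot)$ is defined and smooth on the open set $\{b:Fb>0\}$.

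Take a closed ball $B$ in this set, with center $\beta$ and radius $r>0$. By smoothness and compactness, there is a $K>0$ such that
\[
 \|C_0\|\le K,\qquad \|C(b)\|\le K,\qquad \|C(b)-C(\beta)\|\le K\|b-\beta\|\qquad (b\in B).
\]
Suppose that $\|e_m\|\le\eta:=r/K$. Since $C_0H=C(b)H=I$, we have
\[
 C_0\oY=\beta+C_0e_m,\qquad C(b)\oY=\beta+C(b)e_m\qquad(b\in B).
\]
All of these points lie within $K\|e_m\|\le r$ of $\beta$. Thus the algorithm starts in $B$ and never leaves it, which gives every claim except the second bound in \eqref{e:bounds}. That bound follows from the first, because
\begin{equation}\label{e:cancel}
 \hb_{k+1}-\gls=\big(C(\hb_k)-C(\beta)\big)e_m
\end{equation}
has norm at most $K\|\hb_k-\beta\|\,\|e_m\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:slln}]
Fix $\delta>0$ and integers $q,n\ge1$. With $S_0:=0$, set
\[
 M:=\max_{0\le j\le n}\big(\|S_{jq}\|-\delta jq\big),\qquad
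 M':=\max_{0\le j\le n}\big(\|S_{(j+1)q}-S_q\|-\delta jq\big).
\]
These variables are nonnegative and integrable, and $\E M=\E M'$ by stationarity. If $M>0$, the maximum is attained at some $j\ge1$, and the triangle inequality gives $M\le\|S_q\|-\delta q+M'$. Hence
\[
 \delta q\,\mathbf 1_{\{M>0\}}\le\|S_q\|+M'-M,
\]
the case $M=0$ being trivial. Taking expectations and letting $n\to\infty$, we get
\begin{equation}\label{e:max}
 \PP\Big(\sup_{j\ge1}\frac{\|S_{jq}\|}{jq}>\delta\Big)\le\frac{\E\|S_q\|}{\delta q}.
\end{equation}
For $j\ge1$ and $jq\le m<(j+1)q$, we have
\[
 \frac{\|S_m\|}{m}\le\frac{\|S_{jq}\|}{jq}+\sum_{jq<i\le m}\frac{\|\xi_i\|}{i}.
\]
The last sum has fewer than $q$ terms, and $\xi_i/i\to0$ almost surely because $\E\sum_i\|\xi_i\|^2/i^2<\infty$. So $\PP(\limsup_m\|S_m\|/m>\delta)$ is also bounded by the right--hand side of \eqref{e:max}. Let $q\to\infty$ and then $\delta\downarrow0$.
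\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:var}, $\E\|e_m\|^2=\sigma_m^2\operatorname{tr}V(\beta)\to0$, and so $\E\|e_m\|\to0$. Proposition~\ref{p:slln}, applied to $\xi_i:=Y_o(t_0-i+1)-H\beta$, shows that $e_m\to0$ almost surely. Hence, almost surely, Proposition~\ref{p:ball} applies for all large $m$. This gives {\it (i)} and {\it (ii)}.

By Markov's inequality, $\|e_m\|^2=O_P(\sigma_m^2)$ and $\PP(\|e_m\|>\eta)\to0$. The second bound in \eqref{e:bounds} now gives the rate in {\it (iii)}. Lastly, by \eqref{e:var} and the definition of $C(\beta)$,
\[
 \var(\gls)=\sigma_m^2\,C(\beta)V(\beta)C(\beta)^\top=\sigma_m^2\,\Sigma_{GLS}(\beta).\qedhere
\]
\end{proof}

\subsection{On the Necessity of the Variance Condition}\label{a:sharp}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Let $f^\top$ be the first row of $F$. Since $f^\top C_0H\beta=f^\top\beta>0$, we have $f^\top C_0\ne0$, and therefore $c:=f^\top C_0V(\beta)C_0^\top f>0$. The variable $f^\top\hb_1$ is normal with mean $f^\top\beta$ and variance $c\sigma_m^2$. If $\sigma_m\not\to0$, it follows that $\PP(f^\top\hb_1\le0)\not\to0$. Either of the first two conclusions of Theorem~\ref{t:main}, for $k=1$, would force this probability to tend to zero. This proves {\it (i)}.

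For {\it (ii)}, take $Z(t)=Z(0)$ for all $t$, and
\[
 A_o=I_3,\qquad F=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix},\qquad
 \beta=\begin{pmatrix}1\\1\end{pmatrix},\qquad\gamma=\frac12 .
\]
Then $\sigma_m=\sigma$, and $\oY$ is a nondegenerate Gaussian vector that does not depend on $m$. At $\oY=(2,3,2)^\top$ we find $\hb_1=(1,2)^\top$. Thus $V(\hb_1)=\diag(1,2,3)$, while $V(\beta)=\diag(1,1,2)$, and the normal equations yield
\[
 \hb_2=(3/2,\,2)^\top,\qquad \gls=(5/4,\,9/4)^\top .
\]
By continuity, $\|\hb_2-\gls\|>1/4$ whenever $\oY$ lies in some fixed neighborhood of $(2,3,2)^\top$. That event has a positive probability which does not depend on $m$.
\end{proof}

\end{document}
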